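# Recession Cones and Proper Efficiency without Asymptotic Compactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Luc and Zălinescu allows proper efficiency in the sense of Lampe to be tested on a single lower section, for sets that are asymptotically compact outside a bounded set and have no nonzero asymptotic direction in the closed negative cone. We weaken the compactness hypothesis and remove local convexity. Among the convex cones with nonempty interior and a convex base, we characterize by a rotundity condition those for which compactness can be omitted altogether. A Banach space contains a closed cone of this kind exactly when it has an equivalent locally uniformly rotund norm. We also determine the closed convex cones in normed spaces that have Henig's separation property, and give a formula for Luc's recession cone in every separated topological linear space.

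**Key Words.** Asymptotic cones, recession cones, proper efficiency, cone separation, local uniform rotundity.

## 1. Introduction

The behavior of a nonconvex set at infinity can be described by the asymptotic cone of Dedieu (Ref. 1) or by the recession cone of Luc (Refs. 2 and 3). Zălinescu (Ref. 4) found sufficient conditions for their equality and extended a finite-dimensional theorem of Luc as follows (Ref. 4, Proposition 4.3). Let $C$ be a cone with convex base and nonempty interior in a locally convex space. Let $X$ be asymptotically compact outside a bounded set, with $X_\infty\cap(-\operatorname{cl}C)=\{0\}$. If $x$ is properly efficient in $X\cap(e-C)$ for some $e\in x+\operatorname{int}C$, then it is properly efficient in $X$.

Behind this theorem lies the separation of $C$ from a nonconvex set by a larger convex cone, studied in finite dimensions by Henig (Ref. 5). The standard infinite-dimensional argument uses a compact or weakly compact base (see, e.g., Ref. 6). Other results impose a separation hypothesis on the pair of cones and produce a Bishop–Phelps cone (Refs. 7–9), or use compactness of directions and produce finitely many cones (Ref. 10).

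The aim of this note is to find out exactly when compactness is needed. Proposition 4.1 strengthens Zălinescu's theorem. Our main results, Propositions 4.2 and 4.3, characterize the cones for which it holds with no compactness assumption on $X$. These include the Lorentz cone over any Hilbert space, with $X_\infty$ taken in the norm topology. Propositions 4.4 and 4.5 answer the corresponding questions for Banach spaces and for their subsets, and Proposition 4.6 settles the separation problem for closed convex cones in normed spaces. To our knowledge, these characterizations are new. Before turning to them, we replace the coincidence conditions of Ref. 4 by an exact formula.

## 2. Preliminary Notions and Notations

Let $E\neq\{0\}$ be a real separated topological linear space, not necessarily locally convex. We write $E^*$ for its dual and $\mathscr V$ for its closed balanced neighborhoods of $0$. Cones contain $0$ and need not be convex. A base of a cone $C$ is a set $B$ with $C=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$. For nonempty $A\subset E$, put
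$$A_\infty=\bigcap_{t>0}\operatorname{cl}([0,t]\cdot A),\qquad \operatorname{Rec}(A)=\bigcap_{B\text{ bounded}}\operatorname{cl}\operatorname{cone}(A\setminus B).$$
The elements of $A_\infty$ are the limits of nets $t_ja_j$ with $a_j\in A$ and $0<t_j\to0$. One has $A_\infty\subset\operatorname{Rec}(A)$ (Refs. 2–4).

The set $A$ is asymptotically compact (a.c.), or asymptotically bounded (a.b.), if $V\cap([0,1]\cdot A)$ is relatively compact, or bounded, for some $V\in\mathscr V$. The hypothesis used in Ref. 4 is

**(CA)** $X\setminus X_0$ is a.c. for some bounded set $X_0$.

A *direction* of a sequence $(y_n)$ is a nonzero element of $\bigcap_N\operatorname{cl}\operatorname{cone}\{y_n:n\ge N\}$. Equivalently, it is a nonzero limit of a net $s_jy_{n_j}$ with $s_j>0$ and $n_j\to\infty$. If $(y_n)$ has no direction, then its range has recession cone $\{0\}$. In that case $\operatorname{cone}\{y_n:n\ge1\}$ is also closed, since finite unions of rays are closed. In a normed space, a sequence of nonzero vectors has a direction iff $(y_n/\|y_n\|)$ has a convergent subsequence.

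We use a sequential form of recessive compactness (see Refs. 11 and 12):

**(RC)** every sequence in $X$ with no bounded subsequence has a direction.

Condition (CA) implies (RC). Indeed, let $V\cap([0,1]\cdot(X\setminus X_0))$ be relatively compact. A sequence $(x_n)\subset X$ with no bounded subsequence eventually lies outside $X_0\cup V$. For large $n$, take $s_n\in\,]0,1[$ with $s_nx_n\in V\setminus\operatorname{int}V$. These points have a cluster point, which is nonzero. The converse fails: consider the sum of a ray and a ball in an infinite-dimensional normed space.

A norm is *locally uniformly rotund* (LUR) if $\|h\|\le1$, $\|h_n\|\le1$, and $\|h+h_n\|\to2$ imply $h_n\to h$. It is *compactly locally uniformly rotund* (CLUR) if they imply that $(h_n)$ has a convergent subsequence (see Ref. 13).

## 3. Results

For nonempty $A\subset E$, define
$$N(A)=\{z: A\cap(z+V)\text{ is unbounded for all }V\in\mathscr V\},$$
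$$T(A)=\{z: A\cap(]0,t]\cdot(z+V))\text{ is unbounded for all }t>0,\ V\in\mathscr V\}.$$
These sets account for the whole difference between the two cones.

**Proposition 3.1.** For every nonempty $A\subset E$,
$$\operatorname{Rec}(A)=A_\infty\cup\operatorname{cone}N(A)\cup T(A).$$
Hence, $\operatorname{Rec}(A)=A_\infty$ iff $N(A)\cup T(A)\subset A_\infty$. Moreover, $T(A)=\emptyset$ if $0\notin N(A)$.

**Proof.** By the definition, a nonzero $z$ lies in $\operatorname{Rec}(A)$ iff
$$A_V:=A\cap(]0,\infty[\,\cdot(z+V))$$
is unbounded for every $V\in\mathscr V$. This gives the inclusion $\supset$.

Let $z$ lie outside the right-hand side. There are $V_0\in\mathscr V$ and $0<\alpha<\beta$ such that $A\cap(]0,\alpha]\cdot(z+V_0))$ is bounded and $A\cap([\beta,\infty[\,\cdot(z+V_0))$ is empty. The compact segment $[\alpha,\beta]\cdot z$ misses $N(A)$, so it lies in an open set $G$ with $A\cap G$ bounded. Choose $V\in\mathscr V$, $V\subset V_0$, with $[\alpha,\beta]\cdot(z+V)\subset G$. Then $A_V$ is bounded, and $z\notin\operatorname{Rec}(A)$.

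Finally, each neighborhood of $0$ contains $]0,t]\cdot(z+V)$ for suitable $t$ and $V$. This proves the last assertion. □

**Proposition 3.2.** Let $A\subset E$ be nonempty.

(i) If $N(A)=\emptyset$, then $\operatorname{Rec}(A)=A_\infty$. This applies whenever $A\setminus A_0$ is a.b. for some bounded $A_0$.

(ii) The two cones coincide for all translates of $A$ iff $N(A)=\emptyset$ or $A_\infty=E$.

(iii) They coincide for all nonempty subsets of $E$ iff $E$ has a bounded neighborhood of $0$.

**Proof.** (i) The first assertion follows from Proposition 3.1. If $V\cap([0,1]\cdot(A\setminus A_0))$ is bounded, then so is $A\cap nV$ for every $n\geq1$. Thus, $N(A)=\emptyset$.

(ii) Apply Proposition 3.1, using $(A+z)_\infty=A_\infty$ and $N(A+z)=N(A)+z$.

(iii) Sufficiency follows from (i). If no neighborhood of $0$ is bounded, take $V\in\mathscr V$ with $V\ne E$. Then $0\in N(V)$ and $V_\infty\subset V$, so (ii) applies. □

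Assertion (i) contains Propositions 3.3 and 3.4 of Ref. 4 and removes local convexity from the latter.

## 4. Application

Let $C\ne\{0\}$ be a convex cone. A convex cone $K$ is *dilating* if $C\setminus\{0\}\subset\operatorname{int}K$. A point $x\in X$ is properly efficient in the sense of Lampe, written $x\in\operatorname{PropE}(X,C)$, if $X\cap(x-K)=\{x\}$ for some dilating $K$. This notion is also called Henig global proper efficiency. We study the implication
$$\big[\exists e\in x+\operatorname{int}C:\ x\in\operatorname{PropE}(X\cap(e-C),C)\big]\ \Longrightarrow\ x\in\operatorname{PropE}(X,C),\tag{1}$$
whose converse is immediate when $\operatorname{int}C\neq\emptyset$.

*Except in Proposition 4.6, $C$ has nonempty interior and a convex base $B$.*

The convex set $[1,\infty[\,\cdot B=B+C$ has nonempty interior, and its closure misses $0$. Hence, some $\varphi\in E^*$ satisfies $\inf\varphi(B)>0$. Fix such a $\varphi$ and a point $k\in\operatorname{int}C$ with $\varphi(k)=1$. Put
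$$\Delta=\{u\in\operatorname{cl}C:\varphi(u)=1\},\qquad m(y)=\sup\{t:y-tk\in C\}.$$
Up to signs, $m$ is the Gerstewitz functional (Ref. 14, Section 2.3). It is finite, continuous, and superlinear, and
$$m(y+tk)=m(y)+t,\qquad \operatorname{cl}C=\{m\ge0\},\qquad\operatorname{int}C=\{m>0\}.$$
Superlinearity gives $m(v)\le m(y+v)-m(y)\le-m(-v)$, so $m$ is uniformly continuous and increasing with respect to $\operatorname{cl}C$. By the Hahn–Banach theorem, each $y$ admits $f_y\in E^*$ with
$$f_y\ge m,\qquad f_y(y)=m(y).\tag{2}$$

Let $\sigma$ be a separated linear topology, coarser than or equal to the given one, for which $\varphi$ is continuous and $\operatorname{cl}C$ is closed. One may take the given topology or, in a locally convex space, the weak topology $w$. Notions not marked with $\sigma$ refer to the given topology.

Call $(y_n)$ *critical* if $0<\varphi(y_n)\to\infty$ and, for some $c\in C\cap\Delta$, the points $u_n=y_n/\varphi(y_n)$ satisfy
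$$m(u_n)\to0,\qquad m(c+u_n)\to0.\tag{3}$$
Compactness is needed only along such sequences.

**Proposition 4.1.** Let $x\in X\subset E$ and $X^\sigma_\infty\cap(-\operatorname{cl}C)=\{0\}$. If every critical sequence in $x-X$ has a $\sigma$-direction, then (1) holds. The condition on critical sequences is satisfied whenever $X$ satisfies (RC), and so whenever it satisfies (CA).

The proof rests on a lemma in which each unwanted point is removed by its own half-space.

**Lemma 4.1.** Let $Y\subset E\setminus\operatorname{cl}C$. Either some dilating cone misses $Y$, or there are $c\in C\cap\Delta$ and $(y_n)\subset Y$ with $\varphi(y_n)>0$ for which (3) holds.

**Proof.** For $y\in Y_+:=Y\cap\{\varphi>0\}$, take $f_y$ as in (2) and set
$$r_y=-m(y)/\varphi(y)>0,\qquad g_y=f_y+r_y\varphi.$$
Since $g_y(y)=0$, the convex cone
$$L=\{0\}\cup\{z:\varphi(z)>0,\ g_y(z)>0\text{ for all }y\in Y_+\}$$
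misses $Y$.

Let $c\in C\cap\Delta$. Then $g_y(c)=f_y(c)+r_y$, and both terms are nonnegative. Suppose that there is $\delta>0$ with $g_y(c)\ge\delta$ for all $y\in Y_+$. For $v$ in the neighborhood $\{\varphi>-1/2\}\cap\{m>-\delta/2\}$ of $0$, we have $\varphi(c+v)>0$ and
$$g_y(c+v)\ge f_y(c)+m(v)+r_y/2\ge\delta/2+m(v)>0.$$
Thus, $c\in\operatorname{int}L$.

Consequently, if $L$ is not dilating, there are $c\in C\cap\Delta$ and $(y_n)\subset Y_+$ with $f_{y_n}(c)\to0$ and $r_{y_n}\to0$. Now (3) follows from
$$-r_{y_n}=m(u_n)\le m(c+u_n)\le f_{y_n}(c)-r_{y_n}.\qquad\square$$

**Proof of Proposition 4.1.** Let $e\in x+\operatorname{int}C$, and let $K$ be dilating with $X\cap(e-C)\cap(x-K)=\{x\}$. Put
$$Y=x-(X\setminus(e-C)),\qquad\alpha=m(e-x)>0.$$
For $y\in Y$, we have $y+e-x\notin C$, whence $m(y)\le-\alpha$. If a dilating cone $L$ misses $Y$, then $K\cap L$ is dilating and $X\cap(x-(K\cap L))=\{x\}$, as required.

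Otherwise, take $(y_n)$ from Lemma 4.1. Since $\varphi(y_n)\ge\alpha/|m(u_n)|\to\infty$, this sequence is critical. Hence, $s_jy_{n_j}\to z\ne0$ for $\sigma$, with $s_j>0$ and $n_j\to\infty$. From $s_j\varphi(y_{n_j})\to\varphi(z)$, we obtain $s_j\to0$, so that $-z\in X_\infty^\sigma$. The points
$$s_jy_{n_j}-s_j\varphi(y_{n_j})m(u_{n_j})k$$
lie in $\operatorname{cl}C$, because $m$ vanishes at them, and they also $\sigma$-converge to $z$. Thus, $z\in\operatorname{cl}C$, contrary to the hypothesis.

For the last assertion, let $y_n=x-x_n$ be critical. Then $\varphi(x_n)\to-\infty$, so (RC) gives a net $s_jx_{n_j}\to z\ne0$. Again $s_j\to0$, and $-z$ is a direction, hence a $\sigma$-direction, of $(y_n)$. □

We now characterize the cones for which no compactness of $X$ is required.

**Proposition 4.2.** The following three properties of $C$ are equivalent.

**(L$^\sigma$)** Implication (1) holds whenever $x\in X\subset E$ and $X_\infty^\sigma\cap(-\operatorname{cl}C)=\{0\}$.

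**(S$^\sigma$)** For every $\sigma$-closed cone $D$ with $D\cap\operatorname{cl}C=\{0\}$, there is a dilating cone $K$ with $K\cap D=\{0\}$.

**(R$^\sigma$)** If $c\in C\cap\Delta$, $(u_n)\subset\Delta$, and $m(c+u_n)\to0$, then $(u_n)$ has a $\sigma$-direction.

**Proof.** (L$^\sigma$)$\Rightarrow$(S$^\sigma$). Take $X=\{0\}\cup\{-d:d\in D,\ m(d)=-2\}$. Then $X_\infty^\sigma\subset-D$ and $X\cap(k-C)=\{0\}$. By (1), some dilating $K$ satisfies $X\cap(-K)=\{0\}$. Every nonzero $d\in D$ has $m(d)<0$, so it is a positive multiple of an element of $-X$. Hence, $K\cap D=\{0\}$.

(S$^\sigma$)$\Rightarrow$(R$^\sigma$). Suppose that $c$ and $(u_n)$ violate (R$^\sigma$). Put
$$\epsilon_n=m(c+u_n)+1/n,\qquad d_n=c+u_n-\epsilon_nk.$$
Then $\epsilon_n\to0$, $m(d_n)=-1/n$, and $\varphi(d_n)\to2$.

The sequence $(d_n)$ has no $\sigma$-direction. Indeed, if $s_jd_{n_j}\to z\ne0$ for $\sigma$, then $s_j\to s:=\varphi(z)/2$ and $s_ju_{n_j}\to z-sc$. This limit is nonzero, since it equals $z$ when $s=0$ and $\varphi(z-sc)=s$. It would therefore be a $\sigma$-direction of $(u_n)$.

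Thus, $D=\operatorname{cone}\{d_n:n\ge1\}$ is $\sigma$-closed, and $D\cap\operatorname{cl}C=\{0\}$. However, for every dilating $K$ and all large $n$,
$$d_n=(c-\epsilon_nk)+u_n\in\operatorname{int}K+\operatorname{cl}K\subset K.$$
This contradicts (S$^\sigma$).

(R$^\sigma$)$\Rightarrow$(L$^\sigma$). By Proposition 4.1, it suffices to show that every critical sequence has a $\sigma$-direction. With the notation of (3), put, for large $n$,
$$\beta_n=1-m(u_n),\qquad v_n=\beta_n^{-1}(u_n-m(u_n)k)\in\Delta.$$
We have $\beta_n\to1$ and $\beta_n(c+v_n)=c+u_n-m(u_n)(c+k)$. Uniform continuity gives $m(c+v_n)\to0$. Hence, some net $s_jv_{n_j}$, with $n_j\to\infty$, $\sigma$-converges to $z\ne0$. As $s_j\to\varphi(z)$, the net $s_j\beta_{n_j}^{-1}u_{n_j}$ has the same limit. □

**Remark 4.1.** (a) The proposition remains true with $\operatorname{Rec}^\sigma(X)$ in place of $X_\infty^\sigma$. Indeed, $X^\sigma_\infty\subset\operatorname{Rec}^\sigma(X)$ always, and $\operatorname{Rec}^\sigma(X)\subset-D$ in the first step.

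(b) If $C$ is closed, then $\varphi$ is positive at every $\sigma$-direction of a sequence in $\Delta$. Such a sequence therefore has a $\sigma$-direction iff it has a $\sigma$-cluster point.

For closed cones, these properties also restrict the topology of $E$.

**Proposition 4.3.** Let $C$ be closed, and let $\sigma$ be the given topology or, if $E$ is locally convex, the weak topology. Then (L$^\sigma$) holds iff $E$ is normable, $C$ has a bounded convex base, and the following holds for one (equivalently, every) norm defining the topology:

**(CR$^\sigma$)** if $c\in C\setminus\{0\}$, $(w_n)\subset C$, $\|w_n\|=1$, and $\operatorname{dist}(c+w_n,E\setminus C)\to0$, then $(w_n)$ has a $\sigma$-cluster point.

**Proof.** The case $\dim E=1$ is trivial. Let $\dim E\ge2$, and assume (L$^\sigma$). The set $C\setminus\{0\}$ is a nonempty proper closed subset of the connected space $E\setminus\{0\}$, so it is not open. Hence, there is $c\in\Delta$ with $m(c)=0$. Take $f=f_c$ from (2), and put $\Delta_1=\{u\in\Delta:f(u)\le1\}$.

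Suppose that $\Delta_1$ is not $\sigma$-bounded. There are a balanced $\sigma$-neighborhood $V$ of $0$ and points $v_n\in\Delta_1$ with $v_n-c\notin n^2V$. The points $u_n=c+(v_n-c)/n\in\Delta$ satisfy
$$0\le m(c+u_n)\le f(c+u_n)\le1/n,\qquad u_n-c\notin nV.$$
The second relation excludes a $\sigma$-cluster point, contradicting (R$^\sigma$). Thus, $\Delta_1$ is $\sigma$-bounded, and so bounded (by Mackey's theorem in the weak case).

Put $\psi=\varphi+f$. Each point of the convex base $B'=C\cap\{\psi=1\}$ has the form $\lambda u$, with $u\in\Delta$ and $\lambda=(1+f(u))^{-1}\in\,]0,1]$. Since $\lambda u+(1-\lambda)c\in\Delta_1$, the set $B'$ is bounded. The convex neighborhood $(C-k)\cap(k-C)$ of $0$ lies in $[0,2\psi(k)]\cdot B'-k$. By Kolmogorov's criterion, $E$ is normable.

It remains to compare (R$^\sigma$) and (CR$^\sigma$) when $E$ is normed and $C$ has a bounded convex base. As (L$^\sigma$) does not involve $\varphi$, we may choose $\varphi$ so that $\Delta$ is bounded. Then $\varphi$ and the norm are comparable on $C$. If $C$ contains the closed ball of center $k$ and radius $r>0$, then
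$$r\,m(y)\le\operatorname{dist}(y,E\setminus C)\le\|k\|\,m(y),\qquad y\in C.$$
Also, for $c,y\in C$ and $s,t>0$, monotonicity gives
$$\min\{s,t\}\,m(c+y)\le m(sc+ty)\le\max\{s,t\}\,m(c+y).$$
The two conditions therefore differ only by rescaling with factors from a compact subset of $]0,\infty[$. Such rescaling preserves the existence of cluster points, so they are equivalent. □

We omit the superscript when $\sigma$ is the given topology.

**Example 4.1.** Let $H$ be a normed space, $E=\mathbb R\times H$, and $C=\{(t,h):\|h\|\le t\}$. With $k=(1,0)$ and $\varphi(t,h)=t$, one has $m(t,h)=t-\|h\|$. By Proposition 4.2, *$C$ has property (L) iff the norm of $H$ is CLUR.* This includes Hilbert spaces and the spaces $L^p$, $1<p<\infty$.

In particular, take $H=\ell^2$ with its unit vectors $e_n$, give $E$ the Hilbert norm, and let
$$u_n=(1,(1+1/n)e_n),\qquad X=\{0\}\cup\{-2nu_n:n\ge1\}.$$
Then $X_\infty=\{0\}$ and $X\cap(k-C)=\{0\}$, so $0\in\operatorname{PropE}(X,C)$. Proposition 4.3 of Ref. 4 applies in neither the norm nor the weak topology: in the first, $X$ fails even (RC), and in the second, $-k\in X_\infty^w$.

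No uniform enlargement of $\Delta$ can establish this conclusion, since $\operatorname{dist}(u_n,\Delta)\to0$. Nor can a Bishop–Phelps cone $\{y:f(y)\ge\|y\|\}$, $f\in E^*$. If such a cone is dilating, then $f(1,\pm e_1)>\sqrt2$, so $f(k)>\sqrt2$ and the cone contains $u_n$ for large $n$.

The next proof uses a theorem of Troyanski (Ref. 15; see also Ref. 16): a Banach space has an equivalent LUR norm if each point of its unit sphere lies in open slices of the unit ball with arbitrarily small Kuratowski index of noncompactness.

**Proposition 4.4.** Let $E$ be a Banach space, and consider the closed convex cones in $E$ with nonempty interior and a convex base.

(i) One of these cones has property (L) iff $E$ has an equivalent LUR norm.

(ii) The cones with property (L$^w$) are exactly those with a bounded convex base iff $E$ is reflexive.

**Proof.** (i) If $E$ has an equivalent LUR norm, write $E=\mathbb R\times H$ with $H$ a closed hyperplane, and use Example 4.1.

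Conversely, let $C$ have property (L). By Proposition 4.3, we may take $\Delta$ bounded. On $H=\ker\varphi$, the function $p=-m$ is the Minkowski functional of $\Delta-k$, so $|h|=\max\{p(h),p(-h)\}$ is an equivalent norm. Let $|h|,|h_n|\le1$ and $|h+h_n|\to2$. Along a subsequence, $p(\theta(h+h_n))\to2$ for a fixed sign $\theta$. Apply (R) to $c=k+\theta h$ and $u_n=k+\theta h_n$. It follows that $(h_n)$ has a convergent subsequence, so $|\cdot|$ is CLUR.

Now let $|h|=1$, and let $f$ be a functional of norm one with $f(h)=1$. Suppose that all the slices $S_n=\{v:|v|\le1,\ f(v)>1-1/n\}$ have index at least $\epsilon>0$. We can then choose $h_n\in S_n$ at mutual distances at least $\epsilon/3$. But $|h+h_n|\to2$, which contradicts the CLUR property. By Troyanski's theorem, $H$, and hence $E$, has an equivalent LUR norm.

(ii) In a reflexive space, (CR$^w$) is automatic, and Proposition 4.3 applies. Otherwise, write $E=\mathbb R^2\times H$ with $H$ nonreflexive. By the Eberlein–Šmulian theorem, the unit ball of $H$ contains a sequence $(h_n)$ with no weak cluster point. The cone $\{(t,s,h):\max\{|s|,\|h\|\}\le t\}$ has a bounded convex base, but $c=(1,1,0)$ and $u_n=(1,1,h_n)$ violate (R$^w$). □

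By classical renorming results (Ref. 17), closed cones with property (L) thus exist in every separable or reflexive Banach space, but not in $\ell^\infty$. In (ii), the sufficiency of a bounded base in a reflexive space can also be obtained by the known argument for weakly compact bases.

We next fix the set and vary the cone. In Banach spaces, (RC) turns out to be the weakest replacement for (CA) that is independent of the cone and inherited by subsets.

**Proposition 4.5.** Let $X$ be a nonempty subset of a Banach space $E$. Then $X$ satisfies (RC) iff (1) holds at every point of every $X'\subset X$, for every closed convex cone $C$ with nonempty interior, a convex base, and $X'_\infty\cap(-C)=\{0\}$.

**Proof.** If $X$ satisfies (RC), so do its subsets, and Proposition 4.1 applies.

Otherwise, take $(x_n)\subset X$ with $\|x_n\|\to\infty$ and no direction. Fix $x\in X$, and put $y_n=x-x_n$ and $z_n=y_n/\|y_n\|$ for large $n$. Then $(z_n)$ has no convergent subsequence.

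We use the Kadec–Pełczyński criterion (Ref. 18, Theorem 1.5.6): a bounded set at positive distance from $0$ contains a basic sequence, unless its weak closure is weakly compact and misses $0$. Apply it to $\{z_n\}$. In the exceptional case, pass to a subsequence with weak limit $z$ and apply it to a tail of $(z_n-z)$; in the other case, set $z=0$. Along a subsequence, $v_n=z_n-z$ is basic and $\inf\|v_n\|>0$. Passing to a further subsequence, we may assume that $\|y_n\|>4^n$, that the closed span $Z$ of $(v_n)$ has infinite codimension, and that $z\notin Z$ if $z\ne0$.

Choose $c,k$ linearly independent modulo $Z+\mathbb Rz$. Every element of the closed subspace $F=Z+\mathbb Rz+\mathbb Rc+\mathbb Rk$ has an expansion
$$y=\sum_nv_n^*(y)v_n+g(y)z+b(y)c+a(y)k,$$
where $g=0$ if $z=0$. The coefficient functionals are continuous, and $\sup\|v_n^*\|<\infty$. Extend them to $E$ with the same norms, and put $\ell=a+b+\sum_n2^{-n}v_n^*$. Let $C$ be the closed convex cone defined by
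$$\operatorname{dist}(y,F)\le a(y),\qquad(a+g)(y)\ge0,\qquad\ell(y)\ge0,$$
$$-a(y)\le v_n^*(y)\le4^na(y)\quad(n\ge1).$$
Then $k\in\operatorname{int}C$ and $c\in C\setminus\{0\}$. The functionals $a$, $a+g$, and $\ell$ are nonnegative on $C$. If all three vanish at $y\in C$, then $y\in F$ and all its coefficients vanish. Their sum is therefore positive on $C\setminus\{0\}$, so $C$ has a convex base.

Let $X'=\{x\}\cup\{x_n:n\ge1\}$. Then $X'_\infty=\{0\}$. Since $v_n^*(y_n+k)=\|y_n\|>4^n=4^na(y_n+k)$, we have $X'\cap(x+k-C)=\{x\}$. On the other hand, substitution in the defining inequalities gives
$$2^nz_n-c+2^{-n}k\in C.$$
For large $n$, any given dilating cone contains $c-2^{-n}k$, hence $2^nz_n$, and hence $y_n$. Thus, $x\notin\operatorname{PropE}(X',C)$, and (1) fails. □

Property (S) makes sense without interior points, and in normed spaces we can treat all closed convex cones.

**Proposition 4.6.** Let $E$ be normed, and let $C$ be a closed convex cone with $\{0\}\ne C\ne E$. Then (S) holds iff one of the following holds:

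(i) $C$ has a compact convex base;

(ii) $C$ has nonempty interior and a bounded convex base, and satisfies (CR).

**Proof.** The sufficiency of (i) is classical. If $B$ is such a base and $U$ is the unit ball, take $K=\operatorname{cone}(B+\epsilon U)$ with $0<\epsilon<\operatorname{dist}(B,D)$. The sufficiency of (ii) follows from Propositions 4.2 and 4.3.

Assume (S). Applying it to a ray not contained in $C$ gives a dilating cone $K\ne E$. Separating $0$ from $\operatorname{int}K$, we obtain $\varphi\in E^*$ positive on $C\setminus\{0\}$. Thus, $\Delta=C\cap\{\varphi=1\}$ is a closed convex base. If $\operatorname{int}C\ne\emptyset$, Propositions 4.2 and 4.3 give (ii).

Let $\operatorname{int}C=\emptyset$, and suppose that $(u_n)\subset\Delta$ has no convergent subsequence. Fix $c\in\Delta$, and choose $d_n\notin C$ with $\|d_n-c-u_n\|<1/n$. As in the proof of Proposition 4.2 and in Remark 4.1(b), a direction of $(d_n)$ would give a direction, and then a cluster point, of $(u_n)$. Hence, $D=\operatorname{cone}\{d_n:n\ge1\}$ is closed and meets $C$ only at $0$. Since $d_n-u_n\to c$, every dilating cone contains $d_n$ for large $n$. This contradicts (S), so $\Delta$ is compact. □

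Taking $D=\operatorname{cl}\operatorname{cone}(x-X)$, and conversely $X=-D$ and $x=0$, gives an equivalent formulation. Among the closed convex cones $\{0\}\ne C\ne E$ in a normed space, those in (i) and (ii) are exactly the ones for which the Borwein-type condition $\operatorname{cl}\operatorname{cone}(X-x)\cap(-C)=\{0\}$ implies $x\in\operatorname{PropE}(X,C)$ for every set $X$ and every $x\in X$.
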